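# Accelerated Constraint Linearization for Smooth Convex Programs: Gradient and Interior-Point Costs Add

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider convex programs whose objective and $m$ inequality constraints have Lipschitz gradients and are accessible only through their values and gradients. We assume that a KKT point exists, and that bounds are known on its distance $D$ from the starting point, on its multiplier, and on the curvature $L$ of the correspondingly weighted data. Accelerated constraint linearization reaches accuracy $\varepsilon$ with the optimal number $K=O(1+\sqrt{LD^2/\varepsilon})$ of evaluations, but solves a quadratic program after each of them. With an interior-point solver, this amounts to $\tilde O(K\sqrt m)$ linear systems.**

**We introduce a method that keeps the optimal order of evaluations and solves only $\tilde O(K+\sqrt m)$ linear systems in total. Their matrices are built from averaged constraint gradients and inherit the sparsity of the Jacobian. The method needs no barrier for the feasible set, no feasible starting point, and no linear independence of the constraint gradients. The size of the Jacobian enters only through logarithms. We also derive the resulting cost for Model Predictive Control with linear dynamics and smooth convex constraints.**

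## I. Introduction

Projecting a gradient step onto a set defined by nonlinear inequalities is expensive. Torrisi et al. [1] reduce this cost for Model Predictive Control (MPC) in two steps. They replace the constraints by their linearization, and they use squared slack variables to reduce the projection to one structured linear system. Their analysis is asymptotic, assumes linearly independent constraint gradients, and concerns critical points of the reformulated problem. It leaves open whether a method built from such linear systems can be as fast as one with access to exact projections.

For convex problems, linearizing the constraints loses nothing. The methods of Nesterov [2, Sec. 2.3] for minimax problems and of Zhang and Lan [3] for constrained problems need only $K=O(\varepsilon^{-1/2})$ evaluations of the data. However, each evaluation is followed by a Quadratic Program (QP) with $m$ inequalities, for which path following needs $\tilde O(\sqrt m)$ linear systems [4]. Here $\tilde O$ hides logarithmic factors.

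The QPs can be replaced by $O(1/\varepsilon)$ matrix-vector products [3]. That count grows with the norm of the Jacobian, and its order cannot be improved [5]. Newton steps have also been amortized over the rounds of an online method [6], provided that a self-concordant barrier for the feasible set is given. For general smooth convex constraints, the recent interior-point method in [7] takes $O(\varepsilon^{-2/3})$ Newton steps and uses second derivatives.

In this work, we show that the gradient cost and the interior-point cost can be added rather than multiplied, even when the constraints are nonlinear and known only to first order. For smooth convex programs with the bounds listed in the abstract, $O(K)$ evaluations and $\tilde O(K+\sqrt m)$ linear systems suffice. Up to logarithms, this is the cost of one unconstrained problem plus that of one linear program.

The obstacle is the sign of the multipliers. A linear system may return negative ones, and a negative multiple of a tangent plane gives no valid lower bound. We therefore keep, for each constraint, an *average of past tangent planes* with a positive weight. The linear system may decrease this weight as well as increase it. The newest tangent plane enters only through its difference from the average. This difference has a small gradient however large the Jacobian is, so it can be treated explicitly.

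Several ingredients are borrowed. The outer iteration is Nesterov's, and the reuse of one evaluation over several inner steps follows gradient sliding [8], [3]. Averaged tangent planes come from bundle methods [9]. The exponential potential is modeled on robust interior-point methods [10], and the quadratic term of the inner step is akin to Hessian-driven damping [11].

## II. The optimization algorithm

We consider the problem

$$\min_{z\in\mathbb R^n} J(z)\quad\text{s.t. } g_i(z)\le 0,\quad i=1,\dots,m. \tag{1}$$

An *evaluation* returns $J$, $g$ and their gradients at one point. We write $\|\cdot\|$ for the Euclidean norm and assume exact real arithmetic. A starting point $z_0$ and positive numbers $\rho,L,D,\varepsilon$ are given.

*Assumption 1:* The functions $J,\rho g_1,\dots,\rho g_m$ are convex on $\mathbb R^n$ and have $L$-Lipschitz gradients.

*Assumption 2:* Problem (1) has a Karush-Kuhn-Tucker (KKT) pair $(z^\star,\nu^\star)$ with $\|z_0-z^\star\|\le D$ and $\|\nu^\star\|_1\le\rho$.

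Let $J^\star:=J(z^\star)$. Under these assumptions the $\ell_\infty$ merit function is exact:

$$F(z):=J(z)+\rho\|g(z)_+\|_\infty\ \ge\ J(z)+g(z)^\top\nu^\star\ \ge\ J^\star. \tag{2}$$

We work with the scaled functions

$$f_0(z):=\frac{6}{\varepsilon}J(Dz),\qquad f_i(z):=\frac{6\rho}{\varepsilon}g_i(Dz)-1,$$

whose gradients are Lipschitz with constant $M:=6LD^2/\varepsilon$. Until Theorem 5, all points are expressed in units of $D$, so that $\|z_0-z^\star\|\le1$. With $f_0^\star:=f_0(z^\star)$, feasibility of $z^\star$ and (2) give

$$f_i(z^\star)\le-1,\qquad f_0(z)-f_0^\star\ge-\max\{0,\,1+\max_i f_i(z)\}. \tag{3}$$

The index $i$ always ranges over $1,\dots,m$. We set

$$K:=\lceil100\sqrt M\rceil,\qquad G:=\max\Big\{2K^2,\ \|\nabla f_0(z_0)\|,\ \max_i\big(|f_i(z_0)|+\|\nabla f_i(z_0)\|\big)\Big\},$$

$$\Lambda:=1000\log(mG),\qquad \eta:=\frac1{m\Lambda},\qquad V(u):=e^{\Lambda(u-1/5)}.$$

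Note that $\Lambda\ge693$ and $\Lambda e^{-\Lambda/30}\le\eta$. No attempt is made to optimize the constants.

Finally, let $A_0:=1/G$, $A_k:=(k/K)^2$ for $1\le k\le K$, and $a_k:=A_{k+1}-A_k$. Since $0<a_k\le2(k+1)/K^2$, we have

$$\frac{Ma_k^2}{A_{k+1}}\le4\cdot10^{-4},\qquad \frac{Ma_k}{k+1}\le2\cdot10^{-4},\qquad \sqrt{MA_{k+1}}\le\frac{k+1}{100}. \tag{4}$$

### A. Averaged linearizations and slack variables

Outer iteration $k$ starts from an iterate $z_k$ and an auxiliary point $v_k$. It makes one evaluation, at

$$y_k:=(A_kz_k+a_kv_k)/A_{k+1}. \tag{5}$$

We denote by $\hat f_0,\hat f_1,\dots,\hat f_m$ the tangent planes at $y_k$. Inner steps then update the current point $z$ while a parameter $A$ increases from $A_k$ to $A_{k+1}$.

For each constraint, the method stores an affine function $l_i$ and a weight $c_i>0$. It also stores an offset $o\ge0$ that collects past linearization errors. These determine a slack $s_i$, a scale $r_i$, and a scaled residual $u_i$ of the slack equation:

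$$\begin{aligned}
s_i&:=\frac{\eta A}{c_i}-\frac{1+\log(mGc_i)}{\Lambda}-A_0f_i(z_0),\\
r_i&:=\frac{\eta A}{c_i}+\frac1\Lambda,\qquad\quad u_i:=\frac{A\hat f_i(z)+s_i-o}{r_i}.
\end{aligned} \tag{6}$$

We also define the affine function $b_i:=\hat f_i-l_i$ and the number $\omega_i:=c_ir_i>\eta A$.

An inner step first computes explicit multipliers from predicted residuals:

$$H:=\frac{A}{(k+1)\Lambda^4},\qquad \tilde u_i:=u_i+\frac{2Hb_i(v_k)}{r_i},\qquad \nu_i:=\frac{V'(\tilde u_i)}{r_i}. \tag{7}$$

It then minimizes a strongly convex quadratic function, which requires one linear system:

$$w:=\arg\min_{x}\ \hat f_0(x)+\sum_i\Big[\nu_i\Big(b_i(x)+\frac{l_i(x)}8\Big)+\frac{c_i}{2r_i}l_i(x)^2\Big]+\frac{\|x-v_k\|^2}{2a_k}. \tag{8}$$

The step size is given in closed form, with the convention $a_k/0=\infty$:

$$\begin{gathered}
\gamma_i:=\frac{\nu_i}{c_i},\qquad \kappa_i:=\frac{l_i(w)}{r_i}+\frac{\gamma_i}8,\qquad \sigma:=\max_i\max\{|\kappa_i|,\gamma_i\},\\
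h:=\min\Big\{A_{k+1}-A,\ \ H,\ \ \frac{a_k}{\|w-v_k\|^2},\ \ \frac1{100\Lambda\sigma}\Big\}.
\end{gathered} \tag{9}$$

The update is

$$A^+=A+h,\quad z^+=\frac{Az+hw}{A^+},\quad c_i^+=c_i(1+h\kappa_i),\quad l_i^+=l_i+\frac{h\nu_i}{c_i^+}\,b_i. \tag{10}$$

---

**Algorithm 1** Accelerated method with averaged linearizations

1. INITIALIZE $z=v_0=z_0$, $A=A_0$, $o=0$ and $c_i=1/(mG)$. Let $l_i$ be the tangent plane of $f_i$ at $z_0$.
2. **for** $k=0,\dots,K-1$:
   - EVALUATE the data at $y_k$ in (5).
   - **while** $A<A_{k+1}$: COMPUTE (6)–(9) and UPDATE as in (10).
   - SET $z_{k+1}=z$ and $v_{k+1}=\sum_j h_jw_j/a_k$, summing over the inner steps of this iteration.
   - SET $o\leftarrow o+\frac M2A_{k+1}\|z_{k+1}-y_k\|^2$.
3. **return** $z_K$.

---

Since $y_0=z_0$, the initialization uses the same evaluation as iteration $0$.

### B. Convergence and number of linear systems

We call *state* the values of all variables just after an evaluation or an inner step. Given a state, we define two sums over all inner steps taken so far:

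$$Q:=\sum\frac h{a_k}\|w-v_k\|^2,\qquad R:=\sum h\sum_i\omega_i(\kappa_i^2+\gamma_i^2).$$

With $j$ ranging over the steps taken in the current outer iteration, we also define

$$Y:=\frac{A_{k+1}-A}{2a_k}\|v_k-z^\star\|^2+\sum_j\frac{h_j}{2a_k}\|w_j-z^\star\|^2,$$

$$\Psi:=\sum_i\big[V(u_i)-c_il_i(z^\star)\big]+Y+\frac Q4+\frac R{40},\qquad \Phi:=A\big(\hat f_0(z)-f_0^\star\big)-o+\Psi.$$

A state is *regular* if $\Psi\le6$, the points $v_0,\dots,v_k$ lie within distance $4$ of $z^\star$, and

$$c_i>0,\qquad l_i\le f_i\ \text{ on }\mathbb R^n,\qquad Al_i(z)+s_i\ge0\qquad\text{for all } i. \tag{11}$$

By (3) and (11), $-l_i(z^\star)\ge1$, so all terms of $\Psi$ are nonnegative. A regular state therefore satisfies

$$\sum_ic_i\le6,\qquad \sum_iV(u_i)\le6,\qquad u_i\le0.203,\qquad Q\le24,\qquad R\le240. \tag{12}$$

We will show that every state is regular. The first Lemma bounds the linearization error and the constraint violation.

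*Lemma 1:* Suppose that $Q\le25$, that $v_0,\dots,v_k$ lie within distance $4$ of $z^\star$, and that $u_i\le1$ and $0<c_i\le7$ for all $i$. Then

$$AM\|z-y_k\|^2\le0.1,\quad o\le0.005,\quad Af_i(z)\le1.1,\quad A\big(\hat f_0(z)-f_0^\star\big)-o\ge-3.$$ □

*Proof:* The updates give $A_{k+1}z_{k+1}=A_kz_k+a_kv_{k+1}$ in every completed iteration. Hence $z_k$ is a convex combination of $v_0,\dots,v_k$, and $\|v_k-y_k\|\le8A_k/A_{k+1}$. By (5) and (10),

$$A(z-y_k)=-(A_{k+1}-A)(v_k-y_k)+\sum_jh_j(w_j-v_k).$$

The squared norm of the first term is at most $64Aa_k^2/A_{k+1}$. By the Cauchy-Schwarz inequality, that of the second is at most $(A-A_k)a_kQ\le25Aa_k^2/A_{k+1}$. By (4), $AM\|z-y_k\|^2\le178\cdot4\cdot10^{-4}\le0.1$.

In a completed iteration, $z_{k+1}-y_k=a_k(v_{k+1}-v_k)/A_{k+1}$. By (4) and Jensen's inequality, the increment of $o$ is at most $2\cdot10^{-4}$ times that of $Q$. Thus $o\le0.005$.

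By (6), $u_i\le1$ and $A_0|f_i(z_0)|\le1$,

$$A\hat f_i(z)\le r_i-s_i+o\le\frac{2+\log(7mG)}\Lambda+1+o\le1.02.$$

Each function exceeds its tangent plane at $z$ by at most $\frac M2\|z-y_k\|^2\le0.05/A$. This gives the third bound. By (3) and $A\le1$, it follows that $A(f_0(z)-f_0^\star)\ge-2.1$, which gives the fourth. ■

The next Lemma is the reason why the $b_i$ can be treated explicitly in (8).

*Lemma 2:* An inner step from a regular state satisfies, for all $i$,

$$\frac{\Lambda^2a_kH\|\nabla b_i\|^2}{r_i^2}\le2\cdot10^{-4},\qquad |\tilde u_i-u_i|\le\frac{0.001}\Lambda,\qquad \frac{h|b_i(w)|}{r_i}\le\frac{0.015}\Lambda.$$ □

*Proof:* We omit the indices $i$ and $k$. By smoothness and (11),

$$b(x)+\tfrac M2\|x-y\|^2\ge f(x)-l(x)\ge0\quad\text{for all }x.$$

Taking $x=y-\nabla b/M$ yields $\|\nabla b\|^2\le2Mb(y)$. Therefore

$$b(y)\le b(z)+\frac{\|\nabla b\|^2}{4M}+M\|z-y\|^2\le b(z)+\frac{b(y)}2+M\|z-y\|^2.$$

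By (11) and (12), $Ab(z)\le A\hat f(z)+s=ru+o\le r/4+o$. Lemma 1 and $\Lambda r\ge1$ now give $Ab(y)\le r/2+0.21\le\Lambda r/2$. Using $\Lambda r\ge1$ again,

$$0\le\frac{b(y)}r\le\frac\Lambda{2A},\qquad \frac{\|\nabla b\|}r\le\Lambda\sqrt{\frac MA}.$$

The first claim follows from (4) and (7). Since $\|v-y\|\le8$,

$$\frac{H|b(v)|}r\le\frac{1/2+8\sqrt{MA}}{(k+1)\Lambda^3}\le\Lambda^{-3},$$

which proves the second. Finally, (9) implies $h\|w-v\|\le\sqrt{aH}$. Hence $h|b(w)|/r\le\Lambda^{-3}+\sqrt{2\cdot10^{-4}}/\Lambda\le0.015/\Lambda$. ■

We can now analyze one constraint over one step.

*Lemma 3:* After an inner step from a regular state, (11) holds again. Moreover, for all $i$, we have $c_i^+\le7$, $u_i^+\le1$, and

$$\begin{aligned}
V(u_i^+)-V(u_i)\le{}&h\big[c_i\kappa_il_i(w)+\nu_ib_i(w)\big]+\frac{V(u_i)}{1000}\,\frac h{a_k}\|w-v_k\|^2\\
&-\frac{h\omega_i}{40}(\kappa_i^2+\gamma_i^2)+\frac{14\eta h}A.
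\end{aligned} \tag{13}$$ □

*Proof:* We omit the indices and set

$$\xi:=h\kappa,\quad \theta:=h\gamma,\quad \alpha:=\frac{\eta h}\omega,\quad \pi:=\frac{\eta A}\omega\in(0,1),\quad u':=u+\frac{hb(w)}r.$$

By (9) and $\alpha\le h/A\le\Lambda^{-4}$, the numbers $|\xi|,\theta,\alpha$ are at most $0.01/\Lambda$. In particular, $0<c^+\le7$. We will use the identities

$$hl(w)=r\Big(\xi-\frac\theta8\Big),\qquad hc\kappa\,l(w)=\frac\omega h\Big(\xi^2-\frac{\xi\theta}8\Big),\qquad V'(\tilde u)=\frac\omega h\,\theta. \tag{14}$$

*Step 1: the new slack and residual.* We have $l^+=(1-\lambda)l+\lambda\hat f$ with $\lambda=\theta/(1+\xi)\in(0,1)$, so $l^+\le f$. Substituting (10) in (6) gives $s^+=s+r(\delta-\xi)$ and $r^+=r(1+q)$, where

$$\delta=\frac{\alpha+\pi\xi^2}{1+\xi}+(1-\pi)\big(\xi-\log(1+\xi)\big),\qquad q=\frac{\alpha-\pi\xi}{1+\xi}.$$

Since $\xi/(1+\xi)\le\log(1+\xi)\le\xi$, we have $\alpha\le(1+\xi)\delta\le\alpha+\xi^2$. By (11) and (14),

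$$A^+l(z^+)+s^+\ge r(\delta-\theta/8),\qquad A^+\hat f(z^+)+s^+=o+r(u'+\delta-\theta/8).$$

Combining these relations with weights $1-\lambda$ and $\lambda$ yields

$$A^+l^+(z^+)+s^+\ge\frac r{1+\xi}\Big[\alpha+\theta\Big(u'-\frac{1+\xi}8\Big)\Big]. \tag{15}$$

The second relation also yields

$$u^+-u'=\frac{\delta-qu'-\theta/8}{1+q}. \tag{16}$$

*Step 2: from $u$ to $u'$.* Let $t:=h/(2H)\le1/2$, $d:=2Hb(w)/r$ and $d':=2H\nabla b^\top(w-v)/r$. Then $u'-u=td$ and $u'-\tilde u=d'-(1-t)d$. Maximizing over $d$ gives

$$(u'-\tilde u)(u'-u)\le\frac{t(d')^2}{4(1-t)}\le\frac{hH\|\nabla b\|^2}{r^2}\|w-v\|^2.$$

By convexity and the mean value theorem, for some $\bar u$ between $u'$ and $\tilde u$,

$$V(u')-V(u)\le V'(u')(u'-u)=h\nu b(w)+V''(\bar u)(u'-\tilde u)(u'-u).$$

By Lemma 2, $V''(\bar u)\le1.1\Lambda^2V(u)$, and therefore

$$V(u')-V(u)\le h\nu b(w)+\frac{V(u)}{1000}\,\frac ha\|w-v\|^2. \tag{17}$$

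*Step 3: from $u'$ to $u^+$.* We show that the bracket in (15) is nonnegative, that $u^+\le1$, and that

$$\Delta:=\frac h\omega\big[V(u^+)-V(u')-hc\kappa\,l(w)\big]\le-\frac{\xi^2+\theta^2}{40}+14\alpha^2. \tag{18}$$

In both cases below we use $V(u^+)-V(u')\le V'(u^+)(u^+-u')$.

Suppose first that $u'\ge1/7$. The bracket in (15) is then positive. By (12) and Lemma 2, $u'\le1/4$. Hence $|\delta-qu'|\le1.3\alpha+0.26|\xi|$, and (16) gives $|u^+-u'|\le0.02/\Lambda$. In particular, $u^+\le1$ and $|u^+-\tilde u|\le0.036/\Lambda$. Thus $V'(u^+)/(1+q)$ lies between $0.95V'(\tilde u)$ and $1.05V'(\tilde u)$. By (14) and (16),

$$\Delta\le-\xi^2+0.4\,\theta|\xi|-0.11\,\theta^2+1.4\,\theta\alpha.$$

Now (18) follows from $0.4\,\theta|\xi|\le0.8\,\xi^2+0.05\,\theta^2$ and $1.4\,\theta\alpha\le0.035\,\theta^2+14\alpha^2$.

Suppose next that $u'<1/7$, and let $X:=1+|u'|$. By (16), $u^+-u'\le1.01(\alpha+|\xi|)X$. Together with Lemma 2, this gives

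$$\max\{\tilde u,u^+\}\le u'+X/100\le1/5-X/30.$$

In particular, $u^+\le1$. Moreover, both $XV'(\tilde u)$ and $XV'(u^+)$ are at most

$$\Lambda Xe^{-\Lambda X/30}\le\Lambda e^{-\Lambda/30}\le\eta.$$

By (14), $\theta X\le\alpha$, so the bracket in (15) is nonnegative. Using $\eta=\alpha\omega/h$ and $\theta\le\alpha$, we obtain

$$\Delta\le1.01\,\alpha(\alpha+|\xi|)-\xi^2+\alpha|\xi|/8\le-\xi^2/2+2\alpha^2,$$

which implies (18).

Finally, $\omega\alpha^2/h=\eta^2h/\omega\le\eta h/A$. Hence (17) and (18) yield (13). ■

*Lemma 4:* Every state of Algorithm 1 is regular and satisfies $\Phi\le3$. □

*Proof:* Initially $Al_i(z)+s_i=0$ and $u_i=0$. By convexity and the definition of $G$,

$$A_0\big(f_0(z_0)-f_0^\star\big)\le1,\qquad -\sum_ic_il_i(z^\star)\le1.$$

Also $Y\le1/2$ and $mV(0)\le0.01$. The first state is thus regular, with $\Phi\le2.51$. We proceed by induction, showing that an inner step increases $\Phi$ by at most $14h/(\Lambda A)$ and that a new outer iteration does not increase it. Since $h/A\le\Lambda^{-4}$ and $1/G\le A\le1$, the steps taken so far satisfy

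$$\sum\frac hA\le1.01\log G\le\frac{1.01\,\Lambda}{1000}. \tag{19}$$

Such increments therefore keep $\Phi\le3$.

Consider an inner step from a regular state. Define the affine function

$$T:=\hat f_0+\sum_i(c_i\kappa_il_i+\nu_ib_i).$$

By (10), $\sum_i(c_i^+l_i^+-c_il_i)=h(T-\hat f_0)$. The optimality condition of (8) reads $\nabla T=(v_k-w)/a_k$. Consequently,

$$\begin{aligned}
h\big(T(w)-T(z^\star)\big)&=\frac h{2a_k}\Big(\|v_k-z^\star\|^2-\|w-z^\star\|^2-\|w-v_k\|^2\Big)\\
&=-(Y^+-Y)-\tfrac12(Q^+-Q).
\end{aligned}$$

The first term of $\Phi$ increases by $h(\hat f_0(w)-f_0^\star)\le h(\hat f_0(w)-\hat f_0(z^\star))$. Summing (13) over $i$ and using (12), we find

$$\Phi^+-\Phi\le h\big(T(w)-T(z^\star)\big)+(Y^+-Y)+\Big(\frac14+\frac6{1000}\Big)(Q^+-Q)+\frac{14h}{\Lambda A}\le\frac{14h}{\Lambda A}.$$

By (9), $Q^+\le25$. With Lemma 3, this shows that Lemma 1 applies to the new state. Hence $\Psi^+\le\Phi^++3\le6$, and the new state is regular.

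Consider now the passage from iteration $k$ to iteration $k+1$. The values of $A,z,c_i,l_i$ do not change. At $z$, each new tangent plane lies below its function, so it exceeds the old tangent plane by at most $\frac M2\|z-y_k\|^2$. By the update of $o$, neither $A\hat f_0(z)-o$ nor any $u_i$ increases. The new value of $Y$ is $\frac12\|v_{k+1}-z^\star\|^2$, which by Jensen's inequality is at most the old one. Thus $\Phi$ and $\Psi$ do not increase, and $\|v_{k+1}-z^\star\|\le\sqrt{12}<4$. ■

We now return to the original units and define

$$\Gamma:=LD^2+D\|\nabla J(z_0)\|+\rho\max_i\big(|g_i(z_0)|+D\|\nabla g_i(z_0)\|\big),$$

so that $\Lambda=O(\log(2m+m\Gamma/\varepsilon))$.

*Theorem 5:* Under Assumptions 1 and 2, Algorithm 1 returns a point $z$ such that

$$F(z)-J^\star\le\varepsilon,\qquad |J(z)-J^\star|\le\varepsilon,\qquad \|g(z)_+\|_\infty\le\varepsilon/\rho.$$

It makes $K=\lceil100\sqrt{6LD^2/\varepsilon}\,\rceil$ evaluations and solves at most

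$$5\Lambda^4K+\Lambda^5+50\Lambda^2\sqrt m\ =\ \tilde O\Big(\sqrt{LD^2/\varepsilon}+\sqrt m\Big)$$

linear systems. □

*Proof:* We count the inner steps in any finite part of the run, according to the term that attains the minimum in (9).

The first term does so at most $K$ times.

A step with $h=H$ increases $\log A$ by at least $1/(1.01(k+1)\Lambda^4)$. There are at most $1.01\Lambda^4\log G$ such steps for $k=0$. For each $k\ge1$ there are at most $4.04\Lambda^4$, since $\log(A_{k+1}/A_k)\le2/k$.

A step limited by the third term increases $Q$ by one. By Lemma 4 and (12), there are at most $24$ of them.

Let $N_4$ be the number of steps limited by the fourth term. Since $\omega_i\ge\eta A$, (12) gives $\sum hA\sigma^2\le R/\eta\le240\,m\Lambda$. By the Cauchy-Schwarz inequality and (19),

$$\frac{N_4}{100\Lambda}\le\sum h\sigma\le\Big(\sum\frac hA\Big)^{1/2}\Big(\sum hA\sigma^2\Big)^{1/2}\le\frac{\Lambda\sqrt m}2.$$

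Adding the four counts proves the bound, and in particular termination.

In the last state $A=1$. In the scaled variables, Lemmas 1 and 4 give $f_0(z)-f_0^\star\le3+o+0.05\le3.1$ and $1+f_i(z)\le2.1$. Multiplying by $\varepsilon/6$ and using (2) proves the accuracy claims. ■

*Remark:* In sufficiently high dimension, every deterministic first-order method needs $\Omega(\sqrt{LD^2/\varepsilon})$ evaluations, even if no constraint is active [12], [2, Sec. 2.1]. The number of evaluations is therefore optimal for this problem class, up to an absolute constant. □

Restarts give a linear rate for strongly convex objectives.

*Corollary 6:* Let Assumptions 1 and 2 hold, let $J$ be $\mu$-strongly convex with $\mu>0$ known, and let $\varepsilon\le\mu D^2/2$. Then the accuracy in Theorem 5 is reached with $O(\sqrt{L/\mu}\,\log(\mu D^2/\varepsilon))$ evaluations and $\tilde O(\sqrt{L/\mu}+\sqrt m)$ linear systems. □

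*Proof:* By (2) and strong convexity, $F(z)-J^\star\ge\frac\mu2\|z-z^\star\|^2$. A run with radius $D_j=2^{-j}D$ and accuracy $\mu D_j^2/8$ thus returns a point within $D_{j+1}$ of $z^\star$, from which we start the next run. Every run has $M=48L/\mu$, and $O(\log(\mu D^2/\varepsilon))$ runs suffice. All starting points lie within $2D$ of $z_0$. By Assumption 1, every run therefore has $\Lambda=O(\log(2m+m\Gamma/\varepsilon))$. ■

## III. Practical Implementation

### A. The linear system

Let $W:=[\nabla l_1,\dots,\nabla l_m]$. The Hessian of the objective in (8) is

$$a_k^{-1}I+W\,\mathrm{diag}(c_i/r_i)\,W^\top.$$

By the matrix inversion lemma, one may instead solve a system with the matrix

$$W^\top W+\mathrm{diag}\big(r_i/(a_kc_i)\big).$$

This has the form of the squared-slack matrix in [1, Eq. (18)], with the Jacobian replaced by $W$. It is positive definite whatever the rank of $W$.

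Column $i$ of $W$ is a convex combination of gradients of $f_i$. Hence $W$ has the structural sparsity of the Jacobian, and no further history is stored. The rest of an inner step takes time linear in $n+m$ and the number of structural nonzeros.

### B. Convex Model Predictive Control problems

Let us apply Algorithm 1 to the problem

$$\begin{aligned}
\min_{\mathbf x,\mathbf u}\quad&J(\mathbf x,\mathbf u)\\
\text{s.t.}\quad&\mathbf x_{t+1}=\mathbf A_t\mathbf x_t+\mathbf B_t\mathbf u_t,\quad \mathbf g_t(\mathbf x_t,\mathbf u_t)\le0,\quad t=0,\dots,N-1,\\
&\mathbf g_N(\mathbf x_N)\le0,
\end{aligned} \tag{20}$$

with $\mathbf x_0$ given and at most $n_{\rm c}$ constraints per stage. The cost may couple all stages.

The trajectories of the dynamics form an affine space, which we identify isometrically with $\mathbb R^n$. Suppose that Assumptions 1 and 2 hold on this space. Since $J$ enters (8) only through its tangent plane, (8) is a linear-quadratic control problem without inequalities. A Riccati recursion [13] solves it in $O(N(n_{\rm s}^3+n_{\rm c}n_{\rm s}^2))$ operations, where $n_{\rm s}$ is the number of states and inputs per stage.

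For fixed stage dimensions, Theorem 5 thus certifies $K$ evaluations and $\tilde O(KN+N^{3/2})$ further operations. Solving $K$ separate QPs by path following gives $\tilde O(KN^{3/2})$. Note that $\rho$ and $D$, and hence $K$, may depend on $N$.

## IV. Comparison of complexity bounds

Table I compares worst-case bounds for the class defined by Assumptions 1 and 2. We list bounds that do not involve the dimension $n$.

TABLE I. COST OF ACCURACY $\varepsilon$, WITH $K=O(1+\sqrt{LD^2/\varepsilon})$

| Method | Evaluations | Linear algebra |
|---|---|---|
| Linearization [3], QPs by path following [4] | $O(K)$ | $\tilde O(K\sqrt m)$ systems |
| Linearization with sliding [3] | $O(K)$ | $O(1/\varepsilon)$ matrix-vector products, growing with the Jacobian norm |
| **Algorithm 1** | $O(K)$ | $\tilde O(K+\sqrt m)$ systems |

Up to logarithms, the number of linear systems decreases by the factor $\min\{K,\sqrt m\}$. We claim no matching lower bound on this number.

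The analysis in [3] uses a smoothness constant of the Lagrangian, which on particular instances can be smaller than our $L$. The table compares the methods over the whole class. Moreover, the constants in Theorem 5 are very large, and we have not tested the algorithm numerically.

## V. Conclusion

We have shown that, for smooth convex programs with known distance, multiplier and curvature bounds, the QP in an accelerated constraint linearization method can be replaced by structured linear systems. The number of evaluations keeps its optimal order. Each evaluation costs a polylogarithmic number of systems, and the $m$ nonlinear inequalities add $\tilde O(\sqrt m)$ systems over the entire run.

The proof uses convexity to keep the averaged tangent planes valid, so it does not cover MPC problems made nonconvex by their dynamics. It is also specific to the $\ell_\infty$ merit function. We leave open whether the additive bound holds with the curvature constant of an $\ell_p$ merit function for $p<\infty$.
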